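# The Statistical Price of Divide-and-Conquer in Co-sparse Factor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-sparse factor regression describes a large response-predictor association by a sparse singular value decomposition. Because joint estimation is difficult, the model is usually fitted through a series of sparse unit-rank problems. It is shown that this reduction can lose essentially all the statistical benefit of the factorization, even when the unit-rank problems are solved globally to within their sampling error. Suppose the singular vectors have $S$ nonzero entries in total and at most $s$ each. Joint estimation then has minimax risk of order $S\log p/n$. For every $\delta>0$ and sufficiently large $S$, any procedure built from unit-rank fits has worst-case risk at least of order $s^{1-\delta}S\log p/n$, whatever its offsets, penalties and number of steps. The exponent of $s$ is sharp, since fitting one entry at a time attains $sS\log p/n$. The proof rests on a construction over finite fields, in which a few sparse unit-rank matrices add up to a matrix whose submatrices all have the spectral norm of noise. The same construction determines the optimal constant in the sparse analogue of the inequality $\|\Delta\|_F^2\le \mathrm{rank}(\Delta)\|\Delta\|^2$.

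## 1. Introduction

Studies in genetics, health care and economics often relate many outcomes to many predictors. Such associations are easiest to interpret when they split into pathways, each linking a few predictors to a few outcomes. Co-sparse factor regression (Mishra et al., 2017) expresses this idea through a singular value decomposition (SVD) of the coefficient matrix with sparse left and right singular vectors. Mishra et al. (2021) extended the model to mixed and incomplete outcomes under the name GOFAR. The factorization also promises a statistical gain: a pathway with $s$ predictors and $s$ outcomes has $s^2$ nonzero coefficients but only about $2s$ parameters.

The pathways, or layers, can be estimated jointly (Uematsu et al., 2019), but most methods divide the task into unit-rank problems. Sequential methods extract one layer at a time (Witten et al., 2009; Lee et al., 2010; Mishra et al., 2017). Parallel methods refit each layer with the others held in an offset (Chen et al., 2012). GOFAR provides a procedure of each kind, GOFAR(S) and GOFAR(P). The convex penalty of Richard et al. (2014), whose statistical analysis concerns a single layer, is also optimized by unit-rank steps.

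It has remained unclear whether this division preserves the statistical gain. Chen et al. (2020) proved non-asymptotic bounds for both strategies. Their bounds involve the product of the left and right sparsity levels, and they point out that the optimal rate for one layer involves the sum (Ma et al., 2020). One obstacle is computational, because even a single weak layer can be hard to find (Ma and Wu, 2015). That obstacle concerns solving the unit-rank problems and says nothing about the reduction to them. Without sparsity, Jambulapati et al. (2024) gave black-box reductions from several principal components to one. With sparsity, Kumar et al. (2026) showed that an inexact deflation step can destroy the sparsity of the remaining problem. Their example rules out one reduction but leaves others open.

We show that, in the worst case, no such reduction works. We allow any number of adaptively chosen unit-rank problems, each solved globally to within a fraction of its sampling error, followed by arbitrary computation. The resulting risk still exceeds that of joint estimation by a factor $s^{1-\delta}$. This happens with complete Gaussian outcomes, a design arbitrarily close to orthogonal, exactly orthogonal layers and arbitrarily large singular values. The product of the sparsity levels is therefore a feature of divide-and-conquer itself.

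Section 2 sets up the model, and Section 3 defines the class of procedures. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Supplementary Material.

## 2. Co-Sparse Factor Regression

We work with the Gaussian case of the GOFAR model,
$$
\mathbf Y=\mathbf X\mathbf C^*+\mathbf E ,
$$
where $\mathbf X\in\mathbb R^{n\times p}$ is fixed and $\mathbf E$ has independent $N(0,1)$ entries. A lower bound for this case is also one for the mixed-outcome model that contains it. To lighten notation we take $p$ outcomes, so that $\mathbf C^*\in\mathbb R^{p\times p}$. Write
$$
\boldsymbol\Gamma=\mathbf X^{\rm T}\mathbf X/n,\qquad \mathbf T=\mathbf X^{\rm T}\mathbf Y/n=\boldsymbol\Gamma\mathbf C^*+\mathbf Z/\sqrt n,\qquad \epsilon_n=\sqrt{\log p/n}.
$$
The columns of $\mathbf Z$ are independent $N(\mathbf 0,\boldsymbol\Gamma)$ vectors. Up to a constant, the negative log-likelihood divided by $n$ is
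$$
\mathcal L(\mathbf C)=\tfrac12\langle\mathbf C,\boldsymbol\Gamma\mathbf C\rangle-\langle\mathbf T,\mathbf C\rangle .
$$

A *layer* is a matrix $\mathbf R=\mathbf u\mathbf v^{\rm T}$. Its *size* is $|\mathbf R|=\|\mathbf u\|_0+\|\mathbf v\|_0$, with $|\mathbf 0|=0$. Let $\mathcal F(S,s)$ be the set of sums $\sum_k\mathbf u_k\mathbf v_k^{\rm T}$ with
$$
\sum_k(\|\mathbf u_k\|_0+\|\mathbf v_k\|_0)\le S,\qquad \|\mathbf u_k\|_0\le s,\quad\|\mathbf v_k\|_0\le s. \tag{1}
$$
The co-sparse SVD model of Mishra et al. (2021) is the subset $\mathcal C_{\boldsymbol\Gamma}(S,s)$ of matrices
$$
\mathbf C=\mathbf U\,\mathrm{diag}(d_1,\dots,d_r)\mathbf V^{\rm T},\qquad \mathbf U^{\rm T}\boldsymbol\Gamma\mathbf U=\mathbf V^{\rm T}\mathbf V=\mathbf I_r,\quad d_1>\dots>d_r>0,
$$
whose singular vectors satisfy (1). The rank $r$ is limited only through $S$.

Let $\|\cdot\|$ denote the spectral norm, and let $\mathbf W_{IJ}$ be the submatrix of $\mathbf W$ with rows $I$ and columns $J$. We define the *co-sparse spectral norm*
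$$
\|\mathbf W\|_{\#}=\max_{I,J\ne\emptyset}\frac{\|\mathbf W_{IJ}\|}{\sqrt{|I|+|J|}} .
$$
It measures the largest correlation of $\mathbf W$ with a layer, relative to the square root of the size of that layer. The difference of two layers has rank at most two, so
$$
|\langle\mathbf W,\mathbf R-\mathbf R'\rangle|\le\sqrt2\,\|\mathbf W\|_{\#}\sqrt{|\mathbf R|+|\mathbf R'|}\;\|\mathbf R-\mathbf R'\|_F. \tag{2}
$$

## 3. Divide-and-Conquer Estimation Procedures

### 3.1 Unit-rank procedures

A *call* consists of an offset $\mathbf X\mathbf B$, with $\mathbf B\in\mathbb R^{p\times p}$, and a lower semicontinuous penalty $\rho$ with values in $[0,\infty]$, finite at some layer. It asks for a layer minimizing
$$
F(\mathbf R)=\mathcal L(\mathbf B+\mathbf R)+\rho(\mathbf R).
$$
This is the G-CURE problem of Mishra et al. (2021) with an arbitrary penalty or constraint.

A *unit-rank procedure* knows $\mathbf X$, $S$ and $s$, and learns about $\mathbf Y$ only through calls. It may make any finite number of them. Each offset and penalty may depend on all earlier answers, and the final estimate may be any function of the answers.

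GOFAR(S) is of this form, including its unit-rank initializations and adaptive weights. So is GOFAR(P), when its initial reduced-rank or lasso estimate is computed by deflation or coordinate descent. The definition also covers repeated refitting, and the deletion or exchange of layers.

### 3.2 Accuracy of a call

If calls were answered with infinite precision, a procedure could read off $\mathbf T$ entry by entry and then estimate jointly. To separate the two strategies, we use a tolerance on the scale of the sampling error, as in the statistical query model of Kearns (1998). An answer $\widehat{\mathbf R}$ is *$\gamma$-accurate* if
$$
F(\widehat{\mathbf R})\le F(\mathbf R)+\gamma\epsilon_n\sqrt{|\widehat{\mathbf R}|+|\mathbf R|}\;\|\widehat{\mathbf R}-\mathbf R\|_F\qquad\text{for every layer }\mathbf R. \tag{3}
$$
This is a global optimality condition. The quantity $\|\mathbf Z\|_{\#}/\sqrt n$ is of order $\epsilon_n$. By (2), an exact minimizer of $F$ therefore satisfies (3) for the noise-free criterion with $\gamma$ of constant order. Condition (3) with a small $\gamma$ asks the optimization error to be a small fraction of this bound on the sampling error.

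## 4. Theoretical Properties

We fix $\gamma\in(0,1]$ and $\eta\in(0,1/2]$, and make two assumptions.

- **A1.** $S\ge4$, $s\ge2$ and $n\ge p\ge S^2$.
- **A2.** $\|\boldsymbol\Gamma-\mathbf I\|\le\eta$.

Define
$$
\mathcal R_{\rm joint}=\sup_{\mathbf X}\ \inf_{\widehat{\mathbf C}}\ \sup_{\mathbf C^*\in\mathcal C_{\boldsymbol\Gamma}(S,s)}\mathbb E\|\widehat{\mathbf C}-\mathbf C^*\|_F^2,
$$
where $\mathbf X$ ranges over designs satisfying **A2** and $\widehat{\mathbf C}$ over all estimators. Define $\mathcal R_{\rm unit}$ in the same way, with the infimum restricted to unit-rank procedures and the inner supremum also taken over solvers that return $\gamma$-accurate answers. Below, $c$ and $C$ are positive absolute constants, and a subscript shows any further dependence.

**Theorem 4.1.** *Assume **A1**–**A2**.*

1. *$cS\epsilon_n^2\le\mathcal R_{\rm joint}\le CS\epsilon_n^2$ and $\mathcal R_{\rm unit}\le CsS\epsilon_n^2$.*
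2. *For every $\delta\in(0,1)$ there is $A_\delta$ such that, if $S\ge s^{A_\delta\log s}$, then*
$$
\mathcal R_{\rm unit}\ge c_\delta\,\gamma^2\,s^{1-\delta}\,S\epsilon_n^2 .
$$
3. *If only the total size is restricted, so that $s=S$, then $\mathcal R_{\rm unit}\ge c\gamma^2S^{1.01}\epsilon_n^2$.*

The upper bound on $\mathcal R_{\rm unit}$ uses only calls that fit a single entry, and is the usual rate for a matrix with $sS$ nonzero entries. Part 2 says that general unit-rank fits improve on this by at most a factor of order $s^\delta$. Part 3 gives a loss that is polynomial in the number of parameters. No constant depends on $\eta$, and the hard instances can be given arbitrarily large singular values.

If the layers are not required to be orthogonal, the standard procedures fail even when they are computed exactly.

**Theorem 4.2.** *Assume **A1**, $\boldsymbol\Gamma=\mathbf I$ and $S\ge s^{A_\delta\log s}$. There is a nonzero $\mathbf C^*\in\mathcal F(S,s)$ for which joint least squares over $\mathcal F(S,s)$ satisfies*
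$$
\mathbb E\|\widehat{\mathbf C}-\mathbf C^*\|_F^2\le C_\delta\,s^{\delta-1}\|\mathbf C^*\|_F^2,
$$
*while, with probability at least $1-4p^{-2}$, all of the following return the zero matrix:*

1. *sequential extraction with penalty $\lambda\|\mathbf R\|_1$, with or without a ridge term, for every $\lambda\ge6\epsilon_n$;*
2. *sequential extraction with penalty $\lambda|\mathbf R|$, for every $\lambda>8\epsilon_n^2$;*
3. *least squares penalized by $\lambda$ times the $(a,b)$-trace norm of Richard et al. (2014), for all $a,b$ and every $\lambda\ge4\epsilon_n\sqrt{a+b}$.*

The $(a,b)$-trace norm is the norm dual to $\max_{|I|\le a,|J|\le b}\|\mathbf W_{IJ}\|$. The stated thresholds are of the order customarily used to keep pure noise out of a sparse fit.

Both theorems come from a fact about matrices. Without sparsity, deflation works because $\|\boldsymbol\Delta\|_F^2\le\mathrm{rank}(\boldsymbol\Delta)\|\boldsymbol\Delta\|^2$: a low-rank error that no unit-rank fit can reduce must be small. The sparse analogue would be $\|\boldsymbol\Delta\|_F^2\le CS\|\boldsymbol\Delta\|_{\#}^2$ on $\mathcal F(S,s)$. It fails by nearly the largest possible factor.

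**Theorem 4.3.** *Let $K(s)$ be the smallest number such that $\|\boldsymbol\Delta\|_F^2\le K(s)\,S\|\boldsymbol\Delta\|_{\#}^2$ for all $S$ and all $\boldsymbol\Delta\in\mathcal F(S,s)$ of any dimensions. Then*
$$
c\,\frac{s}{\log s}\le K(s)\le C\,\frac{s}{\log s}\qquad(s\ge2).
$$
*More precisely, let $Q\ge2$ be a power of two, $j\ge1$ and $s=Q^j$. There is a matrix $\boldsymbol\Delta$ with entries in $\{0,\pm1\}$, and an integer $r$ with $\log_2r\le2\cdot4^j(\log_2s)^2$, such that*
$$
\boldsymbol\Delta\in\mathcal F(2rs,s),\qquad \|\boldsymbol\Delta\|_F^2=rs^2/Q,\qquad \|\boldsymbol\Delta\|_{\#}^2\le CQ\log s. \tag{4}
$$

**A toy example.** Let $\mathbf H$ be a random $s\times s$ sign matrix. Index layers by the vertices $\mathbf w$ of the cube $\{\pm1\}^s$, and rows by its edges. Let $\mathbf u_{\mathbf w}$ be the indicator of the $s$ edges at $\mathbf w$, multiplied by the product of the coordinates of $\mathbf w$, and let $\mathbf v_{\mathbf w}=\mathbf H^{\rm T}\mathbf w/2$. The two layers on an edge in direction $x$ almost cancel, leaving the $x$th row of $\mathbf H$ up to sign. On the support of each layer, the sum therefore looks like noise.

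This example is not enough, because parallel edges give proportional rows and hence large unit-rank blocks. The proof gives parallel edges almost disjoint sets of columns. It also replaces the cube by a smaller object, using the cancellation that underlies matching vector codes (Yekhanin, 2008; Efremenko, 2012).

## 5. Discussion

We have shown that a good solver for the unit-rank problem does not by itself yield a good estimator of a co-sparse factorization. Two matrices in the model can be far apart even though their difference is below the noise level for every layer. Joint estimation separates them by pooling evidence across overlapping layers. The proof also shows that a guarantee over the whole model cannot reach the joint rate if it uses the noise only through $\|\mathbf Z\|_{\#}$.

These are worst-case results about large models, and several questions remain open. The orthogonal examples have nearly tied singular values, so they do not conflict with guarantees that assume large gaps. Their design is arbitrarily close to orthogonal but not exactly so. The sharp exponent requires $S$ to be quasi-polynomial in $s$, and we do not know whether a polynomial suffices. Finally, the joint estimator used here is not computationally efficient.

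## Supplementary Material

### S.1 Construction of the matrix in (4)

Let $\mathbb F$ be the field with $Q$ elements, and put $k=\log_2s$ and $h=2^j$. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character.

**Matching vectors.** Let $\mathbb K$ be the extension of $\mathbb F$ with $s$ elements. For $x,x'\in\mathbb K$, the norm
$$
N(x'-x)=\prod_{i=0}^{j-1}\big(x'^{\,Q^i}-x^{Q^i}\big)
$$
lies in $\mathbb F$ and vanishes exactly when $x=x'$. Expanding the product shows that the matrix of these values has rank at most $h$ over $\mathbb K$, and hence over $\mathbb F$. So there are vectors $\xi_x,a_x\in\mathbb F^h$ with
$$
\xi_x^{\rm T}a_{x'}=0\iff x=x'. \tag{5}
$$
In particular, $a_x$ and $a_{x'}$ are linearly independent for $x\ne x'$. Fix linear functionals $f_x$ on $\mathbb F^h$ with $f_x(a_x)=1$. Write $a\wedge a'=aa'^{\rm T}-a'a^{\rm T}$, which vanishes exactly when $a$ and $a'$ are linearly dependent.

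**Points, columns and rows.** The layers will be indexed by *points*
$$
g=(w,y_1,\dots,y_k,z_1,\dots,z_k),\qquad w,y_i\in\mathbb F^h,\quad z_i\in\mathbb F^{h\times h}.
$$
Their number is $r=Q^{h(k+1)+kh^2}\le Q^{2kh^2}$, which gives the stated bound on $r$. Let $P(g)$ be the $h\times(k+1)$ matrix $(w,y_1,\dots,y_k)$.

For $t\in\{0,1\}^k$ and $a\in\mathbb F^h$, let $\sigma_t^a$ act on points by
$$
w\mapsto w+a,\qquad y_i\mapsto y_i+a\ \text{ if }t_i=1,\qquad z_i\mapsto z_i+y_i\wedge a\ \text{ if }t_i=0,
$$
leaving all other coordinates fixed. For each $t$ this is a free action of the additive group $\mathbb F^h$. It satisfies
$$
P(\sigma_t^ag)=P(g)+ab_t^{\rm T},\qquad b_t=(1,t_1,\dots,t_k)^{\rm T}.
$$
A *column of type $t$* is an orbit of this action. A *row of type $x$* is a nonempty set of all points that share the labels
$$
w\bmod\mathbb Fa_x,\qquad y_i\bmod\mathbb Fa_x,\qquad z_i-f_x(w-y_i)\,y_i\wedge a_x\qquad(1\le i\le k). \tag{6}
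$$
Each point lies in $s$ rows and $s$ columns, one of each type.

Within a row of type $x$, the matrix $P(g)$ determines $g$, and any two values of $P$ differ by a matrix $a_xb^{\rm T}$.

The labels (6) are invariant under $\sigma_t^{\lambda a_x}$ for every $\lambda\in\mathbb F$. If $t_i=1$, then $z_i$, $w-y_i$ and $y_i\wedge a_x$ are all unchanged. If $t_i=0$, then both terms of the last label change by $\lambda y_i\wedge a_x$. On the other hand, $\sigma_t^a$ changes the first label when $a\notin\mathbb Fa_x$. Hence a row of type $x$ and a column of type $t$ through $g$ intersect in exactly the $Q$ points $\sigma_t^{\lambda a_x}g$.

**Lemma S.1.** *Two distinct rows have at most one common point. If they have one, the columns meeting both rows are exactly the $s$ columns through that point. Otherwise at most one column meets both.*

*Proof.* Call the rows $\alpha$ and $\alpha'$.

*Rows of the same type $x$.* These are disjoint. Suppose a column of type $t$ meets both. By moving within the two intersections, choose $g\in\alpha$ and $g'=\sigma_t^ag\in\alpha'$ in this column with $f_x(w)=f_x(w+a)=0$. Then $a\ne0$ and $f_x(a)=0$, so $a\wedge a_x\ne0$.

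We show that the labels of the two rows determine $t$ and $g$. The first labels determine $w$ and $a$. The label $y_i\bmod\mathbb Fa_x$ differs between the rows exactly when $t_i=1$, which determines $t$. Write $y_i=\bar y_i+\lambda_ia_x$ with $f_x(\bar y_i)=0$, so that $\bar y_i$ is known. From $\alpha$ to $\alpha'$, the last label in (6) changes by
$$
\bar y_i\wedge a+\lambda_i\,a_x\wedge a\quad\text{if }t_i=0,\qquad\qquad \lambda_i\,a\wedge a_x\quad\text{if }t_i=1.
$$
In either case $\lambda_i$ is determined. So $P(g)$, the point $g$ and the column are determined.

*Rows of types $x\ne x'$.* The values of $P$ at two common points differ by $a_xb^{\rm T}=a_{x'}b'^{\rm T}$, which forces $b=0$. So there is at most one common point.

Let $\pi$ be the quotient map modulo $\mathrm{span}(a_x,a_{x'})$, applied to each column of a matrix. Then $\pi P$ is constant on each of the two rows. Let $D$ be its value on $\alpha'$ minus its value on $\alpha$. If a column of type $t$ contains $g\in\alpha$ and $g'=\sigma_t^ag\in\alpha'$, then $D=\pi(a)b_t^{\rm T}$.

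If $D=0$, then $a=\lambda a_x+\lambda'a_{x'}$. The point $\sigma_t^{\lambda a_x}g=\sigma_t^{-\lambda'a_{x'}}g'$ lies in both rows and in the column, as required.

If $D\ne0$, the rows are disjoint and $D$ determines $t$. Let $\tilde g$ and $\tilde g'=\sigma_t^{\tilde a}\tilde g$ come from a second column meeting both rows. Write $P(\tilde g)-P(g)=a_xb^{\rm T}$ and $P(\tilde g')-P(g')=a_{x'}b'^{\rm T}$. Then
$$
a_{x'}b'^{\rm T}-a_xb^{\rm T}=(\tilde a-a)b_t^{\rm T}.
$$
Multiplying on the right by any $e$ with $b_t^{\rm T}e=0$ gives $b^{\rm T}e=0$. Hence $b=\lambda b_t$ for some $\lambda$, so $\tilde g=\sigma_t^{\lambda a_x}g$ and the two columns coincide. ∎

**The layers.** Fix an $s\times s$ sign matrix $\mathbf H=(H_{xt})$ with $\|\mathbf H\|_{\#}^2\le C\log s$. Independent random signs give one with positive probability. Indeed, there are at most $s^{m}$ submatrices with $|I|+|J|=m$. The norm of each is at most twice the maximum of $9^m$ bilinear forms in unit vectors, and Hoeffding's inequality applies to each form.

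Let $\mathbf u_g$ be the indicator of the $s$ rows through $g$. Let $\mathbf v_g$ be supported on the $s$ columns through $g$, with value
$$
Q^{-1}\sum_{x'\in\mathbb K}H_{x't}\,\chi(\xi_{x'}^{\rm T}w)
$$
on the column of type $t$. Put $\boldsymbol\Delta=\sum_g\mathbf u_g\mathbf v_g^{\rm T}$, so that $\boldsymbol\Delta\in\mathcal F(2rs,s)$.

An entry of $\boldsymbol\Delta$ is zero if its row and column are disjoint. If they have types $x$ and $t$ and meet at $g$, then by (5) the entry is
$$
Q^{-1}\sum_{x'}H_{x't}\,\chi(\xi_{x'}^{\rm T}w)\sum_{\lambda\in\mathbb F}\chi(\lambda\,\xi_{x'}^{\rm T}a_x)=H_{xt}\,\chi(\xi_x^{\rm T}w). \tag{7}
$$
There are $rs^2/Q$ intersecting pairs, so $\|\boldsymbol\Delta\|_F^2=rs^2/Q$.

**The co-sparse spectral norm.** Fix sets $I$ of rows and $J$ of columns. Let $I_g$ and $J_g$ be their members that pass through $g$, and let $\mathbf B_g$ be $\boldsymbol\Delta_{I_gJ_g}$ padded with zeros to the size of $\boldsymbol\Delta_{IJ}$. By (7), $\mathbf B_g$ is a submatrix of $\mathbf H$ up to row signs. Thus
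$$
\mathbf B_g\mathbf B_g^{\rm T}\preceq C(\log s)(|I_g|+|J_g|)\,\boldsymbol\Pi_g,
$$
where $\boldsymbol\Pi_g$ is the coordinate projection onto $I_g$.

Consider $\boldsymbol\Delta_{IJ}\boldsymbol\Delta_{IJ}^{\rm T}$. Its diagonal entries are at most $|J|$. By Lemma S.1, its entry for two distinct rows with a common point $g$ equals the corresponding entry of $\mathbf B_g\mathbf B_g^{\rm T}$. Its remaining entries are at most one in absolute value, and so form a matrix of norm at most $|I|$. Since each $\mathbf B_g\mathbf B_g^{\rm T}$ has a nonnegative diagonal,
$$
\boldsymbol\Delta_{IJ}\boldsymbol\Delta_{IJ}^{\rm T}\preceq(|I|+|J|)\mathbf I+C(\log s)\sum_{g:\,|I_g|\ge2}(|I_g|+|J_g|)\boldsymbol\Pi_g .
$$
The right side is diagonal. A fixed row $\alpha\in I$ shares at most one point with each other row and at most $Q$ points with each column. Therefore
$$
\sum_{g\in\alpha:\,|I_g|\ge2}|I_g|\le2\sum_{g\in\alpha}(|I_g|-1)\le2|I|,\qquad \sum_{g\in\alpha}|J_g|\le Q|J|.
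$$
This gives $\|\boldsymbol\Delta\|_{\#}^2\le CQ\log s$ and proves (4). ∎

### S.2 Proof of Theorem 4.3

Taking $Q=2$ in (4) gives $K(s)\ge cs/\log s$ when $s$ is a power of two. The general case follows because $K$ is nondecreasing.

For the upper bound, let $\|\boldsymbol\Delta\|_{\#}=1$. Consider the $a\times b$ submatrix of $\boldsymbol\Delta$ on the support of one layer, and assume $b\le a\le s$ by symmetry. Put $m=\max(1,\lfloor\log_{25}b\rfloor)$, and split the columns into at most $2b/m$ groups of size at most $m$.

Within a group, assign each nonzero row to a point of a $1/2$-net of the unit sphere that is closest to its direction. The net can be taken to have at most $5^m$ points, and each row has cosine at least $7/8$ with its net point. If $a'$ rows are assigned to one point, their squared Frobenius norm is at most twice their squared spectral norm, hence at most $2(a'+m)$.

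Each group therefore has squared Frobenius norm at most $2(a+5^mm)\le Ca$. The whole submatrix has squared Frobenius norm at most $Cab/m\le Cas/\log s$. Every nonzero entry of $\boldsymbol\Delta$ lies in the support of some layer, so summing over the layers finishes the proof. ∎

### S.3 Embedding in the co-sparse SVD model

**Lemma S.2.** *Let $\boldsymbol\Delta\in\mathcal F(S_0,s_0)$ be nonzero, and put $L=1+\lceil\log_2S_0\rceil$. For all large $d$ there are matrices $\mathbf C_+$, $\mathbf C_-$ and a positive definite $\boldsymbol\Gamma_d$, all with dimensions at most $S_0$, such that:*

1. *$\mathbf C_+-\mathbf C_-$ equals $\boldsymbol\Delta$ up to zero rows and columns;*
2. *$\mathbf C_\pm=d\,\mathbf U_\pm\mathbf V_\pm^{\rm T}$ with $\mathbf U_\pm^{\rm T}\boldsymbol\Gamma_d\mathbf U_\pm=\mathbf V_\pm^{\rm T}\mathbf V_\pm=\mathbf I$, and these factors satisfy (1) with $(S,s)=(3S_0L^2,\,2s_0L)$;*
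3. *$\boldsymbol\Gamma_d\to\mathbf I$ as $d\to\infty$.*

*Proof.* We use unbalanced Haar bases (Girardi and Sweldens, 1997). Let $\mathbf f\in\mathbb R^m$ be a unit vector with no zero entry, and arrange its coordinates as the leaves of a balanced binary tree. For each internal node, consider the span of the restrictions of $\mathbf f$ to its two children, and take a unit vector in this span orthogonal to $\mathbf f$. Together with $\mathbf f$, these vectors form an orthonormal basis. Each coordinate lies in the support of at most $1+\lceil\log_2m\rceil$ of them.

Write $\boldsymbol\Delta=\sum_g\mathbf u_g\mathbf v_g^{\rm T}$ with nonzero layers, and delete the rows and columns touched by no layer. Let $\mathcal E=\{(g,c):v_g(c)\ne0\}$, and put
$$
\nu_c^2=\sum_gv_g(c)^2,\qquad \zeta_g^2=\sum_{c:(g,c)\in\mathcal E}\nu_c^2 .
$$
Define two families of unit vectors in $\mathbb R^{\mathcal E}$. The vector $\mathbf f_c$ has entries $v_g(c)/\nu_c$ on the pairs with second coordinate $c$. The vector $\mathbf h_g$ has entries $\nu_c/\zeta_g$ on the pairs with first coordinate $g$. Then $\mathbf f_c^{\rm T}\mathbf h_g=v_g(c)/\zeta_g$.

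Complete each $\mathbf f_c$ to a Haar basis on its support, and collect all these vectors as the columns of an orthogonal matrix $\mathbf F$. Construct $\mathbf G$ from the $\mathbf h_g$ in the same way. Each row of $\mathbf F$ or $\mathbf G$ has at most $L$ nonzero entries, and each column of $\mathbf G$ has at most $s_0$. So the orthogonal matrix $\mathbf V_+=\mathbf F^{\rm T}\mathbf G$ has at most $S_0L^2$ nonzero entries, with at most $s_0L$ in each column.

Let $\mathbf J$ be diagonal, with $-1$ in the coordinates corresponding to the $\mathbf f_c$ and $+1$ elsewhere. Set
$$
\mathbf V_-=\mathbf J\mathbf V_+,\qquad \mathbf B_+=\tfrac12\sum_g\zeta_g\mathbf u_g(\mathbf F^{\rm T}\mathbf h_g)^{\rm T},\qquad \mathbf B_-=\mathbf B_+\mathbf J .
$$
The difference $\mathbf B_+-\mathbf B_-$ is $\boldsymbol\Delta$ padded with zero columns, and we denote it by $\boldsymbol\Delta$ again. The nonzero columns of $\mathbf B_+\mathbf V_+=\mathbf B_-\mathbf V_-$ are the vectors $\zeta_g\mathbf u_g/2$. Define
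$$
\mathbf C_\pm=\begin{pmatrix}d\,\mathbf I\\ \mathbf B_\pm\end{pmatrix},\qquad \mathbf U_\pm=d^{-1}\mathbf C_\pm\mathbf V_\pm=\begin{pmatrix}\mathbf V_\pm\\ d^{-1}\mathbf B_\pm\mathbf V_\pm\end{pmatrix}.
$$
Claim 1 and the bounds on dimension and sparsity follow.

Finally, let $\boldsymbol\Gamma_d$ be the symmetric matrix of the quadratic form
$$
(\mathbf x_1,\mathbf x_2)\mapsto\|\mathbf x_1\|^2-\frac{\|\boldsymbol\Delta\mathbf x_1\|^2}{4d^2}+\Big\|\mathbf x_2-\frac{(\mathbf B_++\mathbf B_-)\mathbf x_1}{2d}\Big\|^2 .
$$
It tends to $\mathbf I$ as $d\to\infty$. At $\mathbf C_\pm\mathbf v=(d\mathbf v,\mathbf B_\pm\mathbf v)$, the last two terms cancel and the form equals $d^2\|\mathbf v\|^2$. Hence $\mathbf U_\pm^{\rm T}\boldsymbol\Gamma_d\mathbf U_\pm=\mathbf I$. ∎

### S.4 Proof of Theorem 4.1

**Upper bound for joint estimation.** Let $\mathcal D$ be the set of matrices in $\mathcal F(2S,p)$ with unit Frobenius norm. We use Warren's bound in the form given by Goldberg and Jerrum (1995): $m\ge\ell$ real polynomials of degree at most two in $\ell$ variables realize at most $(16em/\ell)^\ell$ sign patterns in $\{-,0,+\}^m$.

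Each member of $\mathcal D$ has the form $\mathbf U\mathbf V^{\rm T}$, where $\mathbf U,\mathbf V\in\mathbb R^{p\times S}$ vanish outside $2S$ positions. There are at most $(2pS)^{2S}$ choices of positions. For each choice, the entries of $\mathbf U\mathbf V^{\rm T}$ are quadratic polynomials in $2S$ variables. Their values, rounded down to multiples of $p^{-2}$, are determined by the signs of at most $3p^4$ such polynomials.

Choosing one member of $\mathcal D$ for each rounded matrix gives a $1/p$-net $\mathcal N\subset\mathcal D$ with $\log|\mathcal N|\le CS\log p$. Thus
$$
\omega:=\sup_{\mathbf D\in\mathcal D}\langle\mathbf Z,\mathbf D\rangle\le\max_{\mathbf D\in\mathcal N}|\langle\mathbf Z,\mathbf D\rangle|+\|\mathbf Z\|_F/p,\qquad\text{so}\qquad \mathbb E\omega^2\le CS\log p.
$$
Let $\widehat{\mathbf C}$ minimize $\mathcal L$ over $\mathcal F(S,s)$ to within $1/n$, and put $\mathbf D=\widehat{\mathbf C}-\mathbf C^*$. Then
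$$
\tfrac14\|\mathbf D\|_F^2\le\tfrac12\langle\mathbf D,\boldsymbol\Gamma\mathbf D\rangle\le\omega\|\mathbf D\|_F/\sqrt n+1/n .
$$
Hence $\mathbb E\|\mathbf D\|_F^2\le CS\epsilon_n^2$ for every $\mathbf C^*\in\mathcal F(S,s)$.

**Lower bound for joint estimation.** Take $\boldsymbol\Gamma=\mathbf I$. Give each of the first $\lfloor S/2\rfloor$ outcomes its own block of at least $\sqrt p$ predictors. For each such outcome, place one nonzero coefficient uniformly at random in its block, using distinct fixed values in $[\epsilon_n/20,\epsilon_n/10]$. The resulting matrix lies in $\mathcal C_{\mathbf I}(S,s)$. By Fano's inequality, each of these independent columns contributes at least $c\epsilon_n^2$ to the Bayes risk.

**Upper bound for unit-rank procedures.** For each $(i,l)$, make a call with $\mathbf B=\mathbf 0$ and with $\mathbf R$ constrained to be a multiple of $\mathbf e_i\mathbf e_l^{\rm T}$. Comparing the answer with the exact minimizer in (3) gives a value $\widehat T_{il}$ within $4\gamma\epsilon_n$ of $T_{il}$.

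Choose $\widehat{\mathbf C}\in\mathcal F(S,s)$ minimizing $\|\boldsymbol\Gamma\mathbf C-\widehat{\mathbf T}\|_{\max}$ to within $\epsilon_n$. The error $\mathbf D$ has at most $sS$ nonzero entries, and
$$
\|\boldsymbol\Gamma\mathbf D\|_{\max}\le2\|\mathbf Z\|_{\max}/\sqrt n+9\epsilon_n .
$$
Moreover,
$$
\tfrac12\|\mathbf D\|_F^2\le\langle\mathbf D,\boldsymbol\Gamma\mathbf D\rangle\le\sqrt{sS}\,\|\mathbf D\|_F\|\boldsymbol\Gamma\mathbf D\|_{\max}.
$$
Since $\mathbb E\|\mathbf Z\|_{\max}^2\le C\log p$, the risk is at most $CsS\epsilon_n^2$. This completes part 1.

**A general lower bound.** Let $\boldsymbol\Delta\in\mathcal F(S_0,s_0)$ be nonzero, with $L$ as in Lemma S.2. Suppose $3S_0L^2\le S$ and $2s_0L\le s$. We claim that
$$
\mathcal R_{\rm unit}\ge c\gamma^2\epsilon_n^2\,\frac{S}{S_0L^2}\cdot\frac{\|\boldsymbol\Delta\|_F^2}{\|\boldsymbol\Delta\|_{\#}^2}. \tag{8}
$$

Rescale $\boldsymbol\Delta$ so that $\|\boldsymbol\Delta\|_{\#}=\gamma\epsilon_n$, and apply Lemma S.2. Take block-diagonal sums of $m=\lfloor S/(3S_0L^2)\rfloor$ copies of its matrices. Pad $\mathbf C_\pm$ with zeros and $\boldsymbol\Gamma_d$ with an identity block, so that all are $p\times p$. Neither step changes the $\#$-norm of $\mathbf C_+-\mathbf C_-$.

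Choose $d$ large, and then perturb the singular values by sufficiently small amounts to make them distinct. Since $n\ge p$, some design $\mathbf X$ has the resulting Gram matrix $\boldsymbol\Gamma$. It satisfies **A2**, both $\mathbf C_\pm$ lie in $\mathcal C_{\boldsymbol\Gamma}(S,s)$, and
$$
\mathbf W=\tfrac12\boldsymbol\Gamma(\mathbf C_+-\mathbf C_-)\ \text{ has }\ \|\mathbf W\|_{\#}\le\gamma\epsilon_n/\sqrt2,\qquad \|\mathbf C_+-\mathbf C_-\|_F^2\ge\tfrac m2\|\boldsymbol\Delta\|_F^2 .
$$

When $\mathbf C^*=\mathbf C_\pm$, let the solver answer every call with an exact minimizer for the statistic $\mathbf T\mp\mathbf W$ in place of $\mathbf T$, breaking ties by a fixed rule. By (2), all these answers are $\gamma$-accurate. Under both hypotheses,
$$
\mathbf T\mp\mathbf W=\tfrac12\boldsymbol\Gamma(\mathbf C_++\mathbf C_-)+\mathbf Z/\sqrt n .
$$
The output of any unit-rank procedure therefore has the same distribution under both. One of its two risks is at least $\|\mathbf C_+-\mathbf C_-\|_F^2/4$, which proves (8).

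**Part 2.** An exact solver is $\gamma$-accurate, so $\mathcal R_{\rm unit}\ge\mathcal R_{\rm joint}$. By part 1, we may therefore assume that $s$ exceeds a constant depending on $\delta$.

Put $j=\lceil4/\delta\rceil$, and use (4) with $s_0=Q^j$ and $S_0=2rs_0$. Then $L\le C_\delta\log^2s_0$. Choose the largest power of two $Q$ with $2s_0L\le s$, so that $s_0\ge c_\delta s/\log^2s$. For a suitable $A_\delta$ we have $3S_0L^2\le s^{A_\delta\log s}\le S$. Finally,
$$
\frac{\|\boldsymbol\Delta\|_F^2}{S_0L^2\|\boldsymbol\Delta\|_{\#}^2}\ge\frac{c\,s_0^{1-2/j}}{L^2\log s_0}\ge c_\delta s^{1-\delta},
$$
and (8) applies.

**Part 3.** Again we may assume that $S$ is large. Alman (2021) proved that the $N\times N$ Walsh–Hadamard matrix has a depth-two linear circuit of size $O(N^{1.48})$. Equivalently, it is a sum of layers of total size $S_0=O(N^{1.48})$.

Take this matrix as $\boldsymbol\Delta$. Its squared Frobenius norm is $N^2$, and
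$$
\|\boldsymbol\Delta_{IJ}\|^2\le\min(N,|I||J|)\le\sqrt N\,(|I|+|J|)/2 .
$$
Let $N$ be the largest power of two with $3S_0L^2\le S$, and take $s_0=S_0$. Then (8) gives
$$
\mathcal R_{\rm unit}\ge c\gamma^2\epsilon_n^2N^{3/2}\ge c\gamma^2\epsilon_n^2(S/\log^2S)^{1.5/1.48}\ge c\gamma^2S^{1.01}\epsilon_n^2 .\qquad∎
$$

### S.5 Proof of Theorem 4.2

Put $j=\lceil4/\delta\rceil$, and take the matrix in (4) for the largest $Q^j\le s$. If $s<2^j$, take the $1\times1$ matrix $(1)$ instead. Let $\mathbf C^*$ be the block-diagonal sum of as many copies as the budget $S$ allows, scaled so that $\|\mathbf C^*\|_{\#}=\epsilon_n$. Then
$$
\|\mathbf C^*\|_F^2\ge c_\delta s^{1-\delta}S\epsilon_n^2 .
$$
The bound for joint least squares now follows from Section S.4.

For an $a\times b$ standard Gaussian matrix, the spectral norm exceeds $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$. Take $u=2\sqrt{(a+b)\log p}$ and sum over the at most $p^{a+b}$ submatrices of each shape. With probability at least $1-4p^{-2}$,
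$$
\|\mathbf Z\|_{\#}\le\sqrt2+2\sqrt{\log p}\le3\sqrt{\log p},
$$
and then $\|\mathbf T\|_{\#}\le4\epsilon_n$. On this event:

1. $\|\mathbf T\|_{\max}\le4\sqrt2\,\epsilon_n<6\epsilon_n$, so zero is the unique minimizer under the first penalty.
2. $\mathcal L(\mathbf 0)-\mathcal L(\mathbf R)\le8\epsilon_n^2|\mathbf R|$ for every layer $\mathbf R$, so zero is the unique minimizer under the second.
3. The dual $(a,b)$-trace norm of $\mathbf T$ is at most $4\epsilon_n\sqrt{a+b}$, so zero is the unique minimizer under the third.

A sequential procedure whose first layer is zero stops there. ∎
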